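# Non-Parametric Estimation from Partial Rankings with Few Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ rankers draws a permutation of $n$ items from an arbitrary distribution and reports it on a scale with $r$ levels, whose sizes do not depend on that permutation. We study the estimation of the probabilities of $i_1\prec\cdots\prec i_t$, in squared error averaged over all $t$-tuples, for fixed $r,t$ and large $n$. Let $\ell=\lfloor t/2\rfloor$. With suitably varied level sizes, consistent estimation is possible if and only if $r\ge2\ell+1$. The accuracy of full rankings can be matched, up to logarithmic factors, if and only if $r\ge3\ell+1$. Up to such factors, the minimax risk is $m^{-1/2}$ for uniformly random level boundaries when $r\ge 2\ell+1$, and $m^{-(3\ell-1)/(6\ell-r)}$ for optimally chosen boundaries when $2\ell+2\le r\le3\ell+1$. At $r=2\ell+1$ the optimal exponent is $2/3$ for $t\le3$, and we confine it to $[2/3,3/4]$ for larger $t$. The upper bounds hold for every $n$ and the lower bounds for every $n\ge m$.

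**Keywords:** ranked data, censoring, identifiability, minimax rates

## 1. Introduction

Rankers who face many items usually sort them into a few levels, and doing so can erase basic facts about the population. For example, consider the uniform distributions on the two sets of permutations

$$\{1|2|3,\ \ 2|3|1,\ \ 3|1|2\}\qquad\text{and}\qquad\{3|2|1,\ \ 1|3|2,\ \ 2|1|3\}.$$

In both, the top item is uniform and so is the bottom item. Two-level rankings therefore cannot tell them apart. Yet two thirds of the first population prefer item 1 to item 2, against one third of the second. A third level resolves this example for the trivial reason that $n=3$. This paper determines how many levels are needed when $n$ is arbitrarily large, and what accuracy they provide.

Lebanon and Mao (2008) asked for a non-parametric estimator that combines partial rankings of different types, assigns probabilities coherently, and remains consistent as both $m$ and $n$ grow. Their estimator spreads each observation uniformly over the compatible permutations and smooths with a Mallows kernel. They proved pointwise consistency for fully ranked data under a Lipschitz condition. For partially ranked data their bias bound has an additional term that does not vanish. We show in Section 2 that the bias is real. The question is whether it is forced by the data or only by the estimator.

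Other work on partial rankings obtains minimax rates inside a parametric family such as Plackett–Luce (Hajek et al., 2014; Khetan and Oh, 2016), or studies the recovery of a central ranking from coarsened data (Fahandar et al., 2017). Without a model, Diaconis (1989) describes through Young's rule which Fourier components of a distribution each type reveals. Sibony et al. (2016) relate such components to the relative orders of small sets of items. These algebraic results concern identifiability at fixed $n$ and do not give error bounds that are uniform in $n$. Halpern et al. (2024) prove impossibility results for rankings of subsets of the items, which is a different kind of observation. Our data also resemble multivariate interval censoring (Gao and Wellner, 2013), but here the dimension is unbounded and all coordinates share the same inspection points.

Our main contribution is an analysis of this problem with no assumption on the distribution. The target is the law of the relative order of $t$ items, with squared error averaged over tuples. We assume that a ranker's level sizes do not depend on that ranker's permutation. For fixed $r$ and $t$, for $n\ge m$, and up to logarithmic factors, we find the following.

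1. With fewer than $2\lfloor t/2\rfloor+1$ levels, no estimator is consistent.
2. With that many levels, uniformly random level boundaries give minimax risk $m^{-1/2}$. Further levels do not improve this rate.
3. If the boundaries may be chosen, $3\lfloor t/2\rfloor+1$ levels are necessary and sufficient for the rate $m^{-1}$ of full rankings.
4. Strictly between the two thresholds we find the exact exponent. Choosing the boundaries adaptively does not improve it.
5. All upper bounds are attained by coherent estimates, which come from a single distribution on permutations.

For pairwise preferences, then, two levels are insufficient, three give the rate $m^{-2/3}$, and four are as good as $n$. Five levels suffice to learn how five items are ordered.

We first define the problem and state the main theorem. We then construct and analyze the estimators, prove the lower bounds, and give an application to the Mallows kernel.

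## 2. Partial Rankings and Order Probabilities

A permutation $\pi\in\mathfrak S_n$ gives rank $\pi(i)$ to item $i\in[n]=\{1,\dots,n\}$. The rankers hold independent permutations drawn from an unknown distribution $p$.

**Definition 1** *A cut is an integer $\alpha\in\{0,\dots,n\}$. A ranker who is given $r-1$ cuts answers with the sets $\{i:\pi(i)\le\alpha\}$, one for each cut. A design is a rule for choosing the cuts. It may use randomness and the answers of earlier rankers, and the cuts are recorded. The uniform design draws all cuts independently and uniformly.*

An answer is exactly a coset $\mathfrak S_\gamma\pi$ whose type $\gamma$ is a composition of $n$ with at most $r$ parts (Critchlow, 1985).

For $\mathbf i\in[n]^t$ define the order probability

$$g_p(\mathbf i)=p\big(\pi(i_1)<\cdots<\pi(i_t)\big).$$

We write $\operatorname{avg}$ for the average over $[n]^t$, and put $\langle f,f'\rangle=\operatorname{avg}(ff')$ and $\|f\|^2=\langle f,f\rangle$. An estimate $\hat g$ is *coherent* if $\hat g=g_{\hat p}$ for some distribution $\hat p$. Let $\mathcal R_u$ be the infimum of $\sup_p\mathsf E\|\hat g-g_p\|^2$ over all estimators under the uniform design. Let $\mathcal R^*$ be the infimum over all estimators and all designs.

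Throughout, $n\ge t$ and $m\ge 2$, and $C$ denotes positive constants that depend only on $r$ and $t$. We write $A\lesssim B$ for $A\le C(\log m)^CB$, and $A\approx B$ if both $A\lesssim B$ and $B\lesssim A$.

**Theorem 1** *Fix $r,t\ge2$ and let $\ell=\lfloor t/2\rfloor$.*

*(a) If $r\ge2\ell+1$, the laws of the answers to all sets of $r-1$ cuts determine $g_p$. If $r\le2\ell$ and $n\ge18\ell$, there are distributions $p_+,p_-$ for which all these laws coincide and $\|g_{p_+}-g_{p_-}\|\ge1/C$.*

*(b) If $r\ge2\ell+1$, then $\mathcal R_u\approx m^{-1/2}$.*

*(c) The risk under the best design is as follows.*

| Number of levels | Minimax risk |
|---|---|
| $r=3$, $\ell=1$ | $\mathcal R^*\approx m^{-2/3}$ |
| $r=2\ell+1$, $\ell\ge2$ | $m^{-3/4}\lesssim\mathcal R^*\lesssim m^{-2/3}$ |
| $2\ell+2\le r\le3\ell$ | $\mathcal R^*\approx m^{-(3\ell-1)/(6\ell-r)}$ |
| $r\ge3\ell+1$ | $\mathcal R^*\approx m^{-1}$ |

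*The upper bounds in (b) and (c) hold for every $n$, with non-adaptive designs and coherent estimators. The lower bounds hold for $n\ge m\ge C$.*

Averaging over tuples is necessary for bounds that are free of $n$. If two given items are always adjacent, at a uniformly random position, a ranker separates them with probability at most $(r-1)/(n-1)$.

Uniform tie-breaking is not consistent in this loss. Let $t=2$ and let $p$ be a point mass. Every answer ties at least $n^2/r-n$ ordered pairs of distinct items. By right invariance, its smoothed version gives each tied pair probability $1/2$. Hence the estimator of Lebanon and Mao satisfies, for every sample size, design and bandwidth,

$$\|\hat g-g_p\|\ge\operatorname{avg}|\hat g-g_p|\ge\tfrac14(1/r-1/n).\tag{1}$$

We will use one elementary comparison. Let $\varphi$ be a function of the relative order of $t'\le t$ distinct items, with $|\varphi|\le1$. Then

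$$n^{-t'}\sum_{i_1,\dots,i_{t'}\text{ distinct}}(\mathsf E_p\varphi-\mathsf E_q\varphi)^2\le C\|g_p-g_q\|^2.\tag{2}$$

Indeed, each tuple extends to $t$ distinct items in at least $n^{t-t'}/C$ ways. For each extension, $\mathsf E_p\varphi-\mathsf E_q\varphi$ is a bounded combination of $t!$ values of $g_p-g_q$. The Cauchy–Schwarz inequality and summation give (2).

## 3. Kernel Smoothing over Random Types

For a tuple $\mathbf i$ write $x_k=\pi(i_k)$, and put $x_{t+1}=n+1$ if $t$ is even. For any fixed $\pi$, averaging over $\mathbf i$ makes $x_1,\dots,x_t$ independent and uniform on $[n]$. This fact takes the place of a smoothness assumption on $p$.

We call $x_{2a-1}$ and $x_{2a+1}$ the *neighbors* of $x_{2a}$. For $a\in[\ell]$ and an interval $I=(\alpha,\beta]$, let

$$u_a(I)=1\{x_{2a-1}\le\alpha<x_{2a}\le\beta<x_{2a+1}\}.$$

The two cuts $\alpha,\beta$ reveal $u_a(I)$ for all tuples at once. Moreover,

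$$1\{x_1<\cdots<x_t\}=\prod_{a=1}^\ell1\{x_{2a-1}<x_{2a}<x_{2a+1}\}=\sum_{k_1,\dots,k_\ell\in[n]}\ \prod_{a=1}^\ell u_a\big((k_a-1,k_a]\big).$$

Each summand needs $2\ell$ cuts, which proves the first half of Theorem 1(a). Sampling the summands directly gives a variance that grows with $n$. We therefore use wider intervals and telescope over their widths, as in multilevel Monte Carlo (Giles, 2008). We then apply soft thresholding (Donoho and Johnstone, 1994).

**Proposition 1** *If $r\ge2\ell+1$, a coherent estimator has risk $\lesssim m^{-1/2}$ under the uniform design.*

**Proof** Name a ranker's first $2\ell$ cuts $\alpha_1,\beta_1,\dots,\alpha_\ell,\beta_\ell$. Let $J=\lfloor\log_2\min(m,n)\rfloor$. For $0\le j\le J$, let $\mathcal W_j$ be the set of integers in $(n2^{-j-1},n2^{-j}]$, so that $|\mathcal W_j|\ge n2^{-j}/3$. Put

$$\kappa_a^j=\frac{(n+1)^2}{|\mathcal W_j|(\beta_a-\alpha_a)}\,u_a\big((\alpha_a,\beta_a]\big)\quad\text{if }\beta_a-\alpha_a\in\mathcal W_j,$$

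and $\kappa_a^j=0$ otherwise. Put $\kappa_a^{-1}=0$. Then $0\le\kappa_a^j\le24\cdot4^j$.

At most $w$ intervals of width $w$ contain $x_{2a}$, so $\mathsf E[\kappa_a^j\mid\pi]\in[0,1]$. This conditional mean equals $1\{x_{2a-1}<x_{2a}<x_{2a+1}\}$ unless $x_{2a}$ is within $n2^{-j}$ of a neighbor. Given the neighbors, the exception covers a fraction at most $6\cdot2^{-j}$ of the values of $x_{2a}$. If $n\le m$, then $\mathcal W_J=\{1\}$ and there is no exception at $j=J$.

For $\mathbf j\in\{0,\dots,J\}^\ell$ let

$$X_{\mathbf j}=\prod_a(\kappa_a^{j_a}-\kappa_a^{j_a-1}),\qquad T_{\mathbf j}=\mathsf EX_{\mathbf j},\qquad P=2^{j_1+\cdots+j_\ell}.$$

The factors are independent given $\pi$. Averaging first over the even coordinates, we obtain

$$|X_{\mathbf j}|\le CP^2,\quad \mathsf E|X_{\mathbf j}|\le2^\ell,\quad |T_{\mathbf j}|\le1,\quad\operatorname{avg}|T_{\mathbf j}|\le \frac CP,\quad\Big\|g_p-\sum_{\mathbf j}T_{\mathbf j}\Big\|^2\le \frac Cm .$$

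If $P>\sqrt m$, estimate $T_{\mathbf j}$ by zero. The squared error is at most $Cm^{-1/2}$.

If $P\le\sqrt m$, shrink the sample mean of $X_{\mathbf j}(\mathbf i)$ toward zero by $\lambda=CP\log m/\sqrt m$, stopping at zero. Since $\mathsf EX_{\mathbf j}^2\le CP^2$, Bernstein's inequality puts the sample mean within $\lambda$ of $T_{\mathbf j}(\mathbf i)$ with probability at least $1-m^{-3}$. In that case the error is at most $\min(|T_{\mathbf j}(\mathbf i)|,2\lambda)$. In any case it is at most $Cm$. The risk for $T_{\mathbf j}$ is therefore at most $2\lambda\operatorname{avg}|T_{\mathbf j}|+C/m\lesssim m^{-1/2}$.

Add the $(J+1)^\ell$ estimates and project the sum onto the compact convex set of all $g_q$. The projection does not increase the error. ■

## 4. Designed Types and Dyadic Combinatorics

Uniform cuts rarely fall close together, and a design can make them do so more often. In this section and the next, $r=2\ell+h+1$ with $0\le h\le\ell$, so there are $h$ spare cuts. For larger $r$ the additional cuts are ignored.

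Now let $J=\lceil\log_2\min(m,n)\rceil$. The *cells* of depth $j\le J$ are the intervals $(\lfloor(k-1)n/2^j\rfloor,\lfloor kn/2^j\rfloor]$ for $k\in[2^j]$. They form a binary tree. A cell of depth $j<J$ is nonempty and has at most $2n/2^j$ elements. At depth $J$, either all cells have at most one element or all have at most $2n/m$.

For a cell $I$ with children $I',I''$ put

$$\delta_a(I)=u_a(I')+u_a(I'')-u_a(I)\in\{0,1\}.\tag{3}$$

If $\delta_a(I)=1$, then $I$ contains $x_{2a}$ and at least one of its neighbors. Three cuts reveal $\delta_a(I)$, whereas two cuts reveal any one of its three terms.

We will sum $\prod_a\delta_a(I_a)$ over sequences of cells of depth less than $J$. The product vanishes if $I_a=I_{a+1}$, since $x_{2a},x_{2a+1},x_{2a+2}$ would have to lie in three different children of one cell. In all other cases, consecutive cells are disjoint or strictly nested.

**Definition 2** *The shape $S$ of $(I_1,\dots,I_\ell)$ records the depths $j_a$ and which consecutive cells are nested. An index $a$ is a follower if $I_a$ strictly contains $I_{a-1}$ or $I_{a+1}$, and a leader otherwise. Put $N_a=2^{j_a}$ for leaders and $N_a=1$ for followers, and let $P=\prod_aN_a$ and $N_*=\max_aN_a$. Define*

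$$\Phi_S^\pi=\sum_{(I_1,\dots,I_\ell)\text{ of shape }S}\ \prod_a\delta_a(I_a),\qquad T_S(q)=\mathsf E_{\pi\sim q}\Phi_S^\pi .$$

There are at most $(2J)^\ell$ shapes. Given the shape, the cells of the leaders determine all the cells, because a follower's cell is a prescribed ancestor of a deeper adjacent cell.

**Proposition 2** *The function $\Phi_S^\pi$ takes values in $\{0,1\}$. Where it equals 1, there are distinct odd indices $k(a)\in\{2a-1,2a+1\}\cap[t]$, one for each leader $a$, such that $x_{k(a)}$ and $x_{2a}$ share a cell of depth $j_a$. Furthermore, for every $q$,*

$$\Big\|g_q-\sum_{S:\,P\le m}T_S(q)\Big\|^2\lesssim\frac1m.\tag{4}$$

**Proof** A nonzero term has $x_{2a}\in I_a$ for every $a$, so each shape has at most one. Take $x_{k(a)}$ to be a neighbor lying in $I_a$. Only consecutive indices share a neighbor, and consecutive leaders have disjoint cells. Hence the $k(a)$ are distinct. Averaging over these coordinates gives $\|\Phi_S^\pi\|^2\le C/P$.

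Since $u_a((0,n])=0$, the sum of (3) over all cells of depth less than $J$ telescopes to the sum of $u_a(I)$ over the cells of depth $J$. This equals $1\{x_{2a-1}<x_{2a}<x_{2a+1}\}$ unless $x_{2a}$ shares such a cell with a neighbor different from itself. So $\sum_S\Phi_S^\pi$ equals $1\{x_1<\cdots<x_t\}$ outside a fraction $C/m$ of the tuples. Dropping the shapes with $P>m$ and applying Jensen's inequality gives (4). ■

From now on we keep only the shapes with $P\le m$. Fix one, together with a set $H\subseteq[\ell]$ of size $h$ that will receive the spare cuts. We question a ranker as follows.

1. Draw the leaders' cells independently and uniformly at their depths. If they do not extend to a sequence of shape $S$, put $X=0$.
2. For $a\in H$, use three cuts to observe $\delta_a(I_a)$.
3. For $a\notin H$, independently pick one of the three signed terms of (3) at random. Observe it with two cuts and multiply it by 3.
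4. Let $X$ be $P$ times the product of these $\ell$ factors.

This uses at most $2\ell+h$ cuts, which do not depend on the tuple, and $\mathsf E[X\mid\pi]=\Phi_S^\pi$.

For a leader $a$, let $v_a$ indicate that $x_{2a}$ shares its cell of depth $j_a$ with a neighbor. For a follower let $v_a=1$. Define

$$Z_H=P\prod_{a\text{ leader}}1\{x_{2a}\in I_a\}\prod_{a\in H}v_a,\qquad w_H(\mathbf i)=\mathsf EZ_H=\mathsf E_p\prod_{a\in H}v_a .$$

Then $Z_H\in\{0,P\}$, and

$$|X|\le3^\ell Z_H,\qquad \mathsf E|X|\le3^\ell w_H,\qquad\mathsf EX^2\le9^\ell Pw_H.\tag{5}$$

Cuts at the endpoints of the leaders' cells reveal $Z_H$ for all $H$ at once. If the odd items are held fixed, $w_H$ depends only on $(i_{2a})_{a\in H}$, and

$$\text{the average of }w_H\text{ over these items is at most }\prod_{a\in H}\frac4{N_a}.\tag{6}$$

**The estimator.** Split the rankers into batches of equal size $m'\approx m$. Each shape receives one pilot batch, which observes the $Z_H$, and one batch for each $H$, which observes $X$. For each tuple, let $\hat H(\mathbf i)$ minimize the pilot mean of $Z_H(\mathbf i)$. Let $\hat T_S(\mathbf i)$ be the mean of $X(\mathbf i)$ in the batch of $\hat H(\mathbf i)$. Finally, minimize over all distributions $q$ on $\mathfrak S_n$:

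$$\hat p\in\arg\min_q\sum_S\|\hat T_S-T_S(q)\|^2.\tag{7}$$

## 5. Statistical Properties of the Coherent Estimator

The analysis of (7) requires a bound on the correlation between the noise and all $n!$ permutations. A union bound over them would depend on $n$. We avoid this by restricting to a random sample of the items, a device familiar from dense constraint satisfaction (Alon et al., 2003).

**Proposition 3** *Fix $S$, $H$ and a set $A\subseteq[n]^t$ on which $w_H\le\tau$. Let $\xi$ be the mean of $m'$ independent copies of $X$, minus $T_S(p)$. Then*

$$\mathsf E\max_{\sigma\in\mathfrak S_n}|\langle\xi1_A,\Phi_S^\sigma\rangle|\lesssim\frac1P\sqrt{\frac{N_*\tau}m}+\frac1m .$$

**Proof** Independently of the data, draw $t$ lists of $M=\lceil CN_*\log m\rceil$ independent uniform items each. Let $R$ be their Cartesian product, and let $\langle\cdot,\cdot\rangle_R$ be the inner product that averages over $R$. Its expectation over $R$ is $\langle\cdot,\cdot\rangle$.

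Call a permutation *balanced* if, for each leader $a$ and each list, it places at most $4M/N_a$ entries of the list in any one cell of depth $j_a$. By the Chernoff bound and $N_*\le m$, a fixed permutation is unbalanced with probability at most $m^{-3}$.

The maximizing $\sigma$ is independent of $R$, and so are the rankers' permutations. Also $|X|\le Cm$. Hence, at a cost of $Cm^{-2}$, it suffices to bound the expected maximum over balanced $\sigma$ of the absolute centered sample mean of

$$G_\sigma=1\{\pi\text{ balanced}\}\,\langle X1_A,\Phi_S^\sigma\rangle_R .$$

Fix $R$. By Proposition 2, $\Phi_S^\sigma$ is at most a sum of $2^\ell$ indicators. Each of them confines one distinct odd coordinate per leader to a $\sigma$-cell determined by the even coordinates. Averaging over the odd coordinates therefore gives a factor $C/P$.

By (5), $X$ confines the leaders' even coordinates to given $\pi$-cells, which gives a second factor $C/P$. Thus $|G_\sigma|\le CP\cdot P^{-2}=C/P$. Also,

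$$\mathsf E|G_\sigma|\le3^\ell\tau\langle1,\Phi_S^\sigma\rangle_R\le C\tau/P,\qquad\text{so}\qquad\mathsf EG_\sigma^2\le C\tau/P^2 .$$

The variable $G_\sigma$ depends on $\sigma$ only through the depth-$J$ cells of the $tM$ listed items. The logarithm of the number of different $G_\sigma$ is thus at most $tMJ\lesssim N_*$. Bernstein's inequality and a union bound show that the expected maximum is

$$\lesssim\sqrt{\frac{\tau N_*}{P^2m}}+\frac{N_*}{Pm}.$$

Since $N_*\le P$, the claim follows. ■

**Proposition 4** *The risk of $g_{\hat p}$ is $\lesssim m^{-2/3}$ if $h=0$, and $\lesssim m^{-(3\ell-1)/(4\ell-1-h)}$ if $1\le h\le\ell$.*

Since $4\ell-1-h=6\ell-r$, these are the upper bounds of Theorem 1(c).

**Proof** Put $\xi_S=\hat T_S-T_S(p)$ and $\Delta_S=T_S(\hat p)-T_S(p)$. By (7), $\sum_S\|\Delta_S\|^2\le2\sum_S\langle\xi_S,\Delta_S\rangle$. Each $T_S(q)$ is a convex combination of the $\Phi_S^\sigma$. Hence any splitting $\xi_S=\xi_S'+\xi_S''$ gives

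$$\sum_S\|\Delta_S\|^2\le\sum_S\Big(4\|\xi_S'\|^2+8\max_\sigma|\langle\xi_S'',\Phi_S^\sigma\rangle|\Big).\tag{8}$$

The number of shapes is $\lesssim1$. By (4), it is therefore enough to bound the expectation of one summand on the right.

Let $w=\min_Hw_H$, $\tilde w=w_{\hat H}$ and $\lambda=CP\log m/m'$. For each tuple, the Chernoff bound shows that, with probability at least $1-1/m$, every pilot mean lies in $[w_H/2-\lambda,\,2w_H+\lambda]$. On this event $\tilde w\le4w+4\lambda$.

For a number $\tau_0\ge0$, let $\xi_S'$ be the restriction of $\xi_S$ to the tuples with $\tilde w>8\lambda+8\tau_0$. On the event just described, such a tuple has $\tilde w\le8w$ and $w>\tau_0$. Now condition on the pilot batch. We bound $\xi_S'$ by the variance estimate in (5), where the exceptional events contribute $\lesssim P/m^2\le1/m$. We bound $\xi_S''$ by Proposition 3, applied once for each value of $\hat H$. The expected summand in (8) is then

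$$\lesssim\frac1m+\frac Pm\operatorname{avg}\big(w1\{w>\tau_0\}\big)+\frac1P\sqrt{\frac{N_*\tau_0}m}.\tag{9}$$

If $h=0$, then $w=1$. The choices $\tau_0=0$ and $\tau_0=1$ give the bounds $P/m$ and $(Pm)^{-1/2}$. The smaller of these is at most $m^{-2/3}$.

Let $h\ge1$ and define $D$ by $m=D^{4\ell-1-h}$. The claimed rate is $D^{1-3\ell}=D^{\ell-h}/m$. Sort the $N_a$ as $N_{(1)}\ge\cdots\ge N_{(\ell)}$.

Suppose first that $\prod_{a>h}N_{(a)}\le D^{\ell-h}$, which always holds when $h=\ell$. Take $\tau_0=0$ and apply (6) to the indices of the $h$ largest $N_a$. This gives $P\operatorname{avg}w\le CD^{\ell-h}$, as required.

Otherwise take $\tau_0=D^{-h}$. We use the inequality of Finner (1992). It states that if every coordinate of a product probability space belongs to exactly $h$ of the sets $H_1,\dots,H_\ell$, and $f_k\ge0$ depends only on the coordinates in $H_k$, then $\mathsf E\prod_kf_k^{1/h}\le\prod_k(\mathsf Ef_k)^{1/h}$. Fix the odd items and let the $H_k$ be the cyclic intervals of length $h$ in $[\ell]$. With (6) we obtain

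$$\operatorname{avg}w^{\ell/h}\le\operatorname{avg}\prod_kw_{H_k}^{1/h}\le4^\ell/P .$$

Since $w1\{w>\tau_0\}\le D^{\ell-h}w^{\ell/h}$, the middle term of (9) is at most $CD^{\ell-h}/m$.

In the present case $N_{(1)},\dots,N_{(h+1)}$ all exceed $D$. Therefore

$$\frac{P^2}{N_*}=N_{(1)}\prod_{a\ge2}N_{(a)}^2\ge D^{2h-1}D^{2(\ell-h)}=D^{2\ell-1}.$$

The last term of (9) is thus at most $(D^{1-2\ell-h}/m)^{1/2}=D^{1-3\ell}$. ■

## 6. Indistinguishable Populations

Parity constructions are a standard way to make ranking distributions agree on limited observations (Mao and Wu, 2022; Halpern et al., 2024). Here they must affect many tuples even when $n$ is far larger than $m$. It does not suffice to replace each item in the opening example by a contiguous group. A cut inside a group identifies the group and the items on both sides of it, so it acts as two cuts. The following signed construction cancels that information exactly.

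**Proposition 5** *For every $s\ge1$ there are jointly distributed integers $1\le\zeta_1<\cdots<\zeta_s\le6s$ and a sign $\eta$ with $\mathsf E\eta=1/5$, such that*

$$\mathsf E\big[\eta\,1\{\zeta_k\le\alpha<\zeta_{k+1}\}\big]=0\qquad\text{for all }\alpha\text{ and all }0<k<s.$$

**Proof** With probability $2/5$, let $\eta=-1$ and $\zeta_k=2k+\iota$, with $\iota$ uniform on $[4s]$. With probability $3/5$, let $\eta=1$, draw $\iota$ uniformly from $[6s]$, and let $\zeta_k$ be the $\iota$-th smallest element of the multiset

$$\{2k+1,\dots,2k+4s\}\uplus\{2s+1,\dots,4s\}.$$

Let $\mu_k(\alpha)$ count the elements of this multiset that are at most $\alpha$. For $k<s$,

$$\mu_{k+1}(\alpha+1)-\mu_k(\alpha)=1\{2s\le\alpha<4s\}-1\{2k<\alpha\le2k+4s\}\le0 .$$

Taking $\alpha=\zeta_{k+1}-1$ shows that $\zeta_k<\zeta_{k+1}$.

In both branches each value of $\iota$ has probability $1/(10s)$. Hence

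$$\mathsf E[\eta1\{\zeta_k\le\alpha\}]=\frac{|\{2s+1,\dots,4s\}\cap[1,\alpha]|}{10s},$$

which does not depend on $k$. Subtracting consecutive values of $k$ gives the claim. ■

**Definition 3** *A block arranges three groups $U,V,W$ of $s$ items each, together with $15s$ filler items, on $18s$ consecutive ranks. These ranks are divided into three slots of length $6s$. A uniform permutation $\rho\in\mathfrak S_3$ assigns the groups to the slots. Each slot receives an independent copy of $(\zeta,\eta)$, and its group occupies positions $\zeta_1,\dots,\zeta_s$ in a fixed order. The fillers occupy the remaining ranks in a fixed order. The spin of the block is $\omega=\operatorname{sgn}(\rho)\eta_1\eta_2\eta_3$. We put $\chi=1$ if $U$ precedes $V$, and $\chi=-1$ otherwise.*

A cut $\alpha$ belongs to the slot and block that contain rank $\alpha$. The *reading* $O$ of a block lists, for each of its cuts $\alpha$, how many items of each group have rank at most $\alpha$. It determines everything that the answer says about the arrangement within the block. When a block has exactly two cuts, we call a group *outer* if its two counts are $(0,0)$ or $(s,s)$.

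**Proposition 6** *The spin is uniform on $\{\pm1\}$, and $\mathsf E[\chi\mid\omega]=\omega/375$. Moreover, $\mathsf E[\omega\mid O]=0$ in each of the following cases:*

*(i) the block has at most one cut;*

*(ii) the block has exactly two cuts, and neither $U$ nor $V$ is outer.*

**Proof** Listing the six orders gives $\mathsf E\chi=0$ and $\mathsf E[\chi\operatorname{sgn}\rho]=1/3$. Thus $\mathsf E[\chi\omega]=5^{-3}/3$, and the first statement follows.

In both cases no slot has two cuts. In case (ii) this is because the groups in the other two slots would then be outer. Fix a reading $o$.

Suppose that some count in $o$ is strictly between $0$ and $s$. Given $\rho$, the event $\{O=o\}$ is either empty or an intersection of independent events, one for each slot. One of these has the form $\{\zeta_k\le\alpha<\zeta_{k+1}\}$ with $0<k<s$. Proposition 5 gives $\mathsf E[\omega1\{O=o\}]=0$.

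Otherwise two groups have identical counts. In case (i) this follows from the pigeonhole principle. In case (ii) both $U$ and $V$ have counts $(0,s)$. Exchanging the two groups preserves the reading and reverses the spin. ■

Below, several independent blocks are placed one after another, with any leftover items at the end in a fixed order. We write $\mathsf E_0$ for expectation under this reference construction. Other distributions on permutations are obtained by reweighting it with a density.

**Proposition 7** *The second half of Theorem 1(a) holds.*

**Proof** Take $\ell$ blocks with $s=\lfloor n/(18\ell)\rfloor$, and define $p_\pm$ by the densities $1\pm\omega_1\cdots\omega_\ell$. With at most $2\ell-1$ cuts, some block has at most one. By Proposition 6(i), the answer has the same law under $p_+$ and $p_-$. On the other hand,

$$\mathsf E_{p_\pm}[\chi_1\cdots\chi_\ell]=\pm375^{-\ell}.\tag{10}$$

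The product $\chi_1\cdots\chi_\ell$ is a function of the relative order of $2\ell$ items, one from each $U$ and one from each $V$. Such tuples make up a fraction at least $(36\ell)^{-2\ell}$ of $[n]^{2\ell}$. Apply (2). ■

The remaining bounds use a standard form of Fano's method (see Tsybakov, 2009).

**Proposition 8** *Let $d\ge100$, and let distributions $p_\theta$ be indexed by at least half of $\{\pm1\}^d$. Suppose that, given any past, the divergence $\mathrm{KL}$ of one ranker's cuts and answer under $p_\theta$ from their law under a fixed $p_0$ is at most $d/(32m)$. Suppose also that $\|g_{p_\theta}-g_{p_{\theta'}}\|^2\ge\delta$ whenever $\theta$ and $\theta'$ differ in at least $d/4$ coordinates. Then every estimator has worst-case risk at least $\delta/8$.*

**Proof** By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $\exp(-d/8)$ of the cube. A greedy choice therefore yields at least $\exp(d/8)/2$ indices at mutual distance at least $d/4$. By the chain rule, the mutual information between a uniform such index and the data is at most $d/32$. By Fano's inequality, every decoder errs with probability at least $1/2$. Decoding to the nearest $g_{p_\theta}$ can err only when the squared error is at least $\delta/4$. ■

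**Proposition 9** *For $n\ge m\ge C$ we have $\mathcal R_u\ge m^{-1/2}/C$.*

**Proof** Take $N$ blocks with $s=\lfloor n/(18N)\rfloor$, and use the densities $\prod_b(1+\theta_b\omega_b)$ for $\theta\in\{\pm1\}^N$. The likelihood ratio of an answer is $\prod_b(1+\theta_b\mathsf E_0[\omega_b\mid O_b])$. It is at most $2^r$. It equals 1 unless two cuts share a block, which has probability at most $r^2/N$. So $\mathrm{KL}\le r^3/N$, and Proposition 8 applies with $d=N=\lceil C\sqrt m\rceil$. Since $\mathsf E_{p_\theta}\chi_b=\theta_b/375$, inequality (2) allows us to take $\delta=N(s/n)^2/C\ge1/(CN)$. ■

This completes the proof of Theorem 1(b). The bound $\mathcal R^*\ge1/(Cm)$ holds even for full rankings. It follows from Le Cam's two-point argument, applied to mixtures of a permutation and its reversal with weights $1/2\pm1/(8\sqrt m)$. The other lower bounds in Theorem 1(c) also require hiding which groups share a block. They are proved in Appendix A.

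## 7. Application to the Mallows Kernel

The results extend to the estimation of $p$ itself in the metric defined by the Mallows kernel. Let $d_n$ be Kendall's tau, normalized to $[0,1]$. Fix $c>0$ and put

$$\mathcal D^2(p,q)=\sum_{\pi,\sigma}(p-q)(\pi)\,(p-q)(\sigma)\exp(-c\,d_n(\pi,\sigma)).$$

Take the minimax value of $\mathsf E\mathcal D^2(\hat p,p)$ over designs and estimators with $r$ levels, and then its supremum over $n\ge r$. Let $\mathcal E(r)$ be the limit of this quantity as $m\to\infty$. It is the error that no amount of data removes.

**Corollary 1** *For fixed $c>0$, $\mathcal E(r)=\exp(-\Theta(r\log r))$ as $r\to\infty$.*

**Proof** We expand the kernel in powers of the Kendall kernel, as in Mania et al. (2018). The quantity $1-2d_n(\pi,\sigma)$ is the average, over pairs of distinct items, of the product of their comparison signs under $\pi$ and $\sigma$. Consequently

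$$\mathcal D^2(p,q)=\exp(-c/2)\sum_{k\ge1}\frac{(c/2)^k}{k!}\,\Gamma_k .$$

Here $\Gamma_k\le4$ is the average, over $k$ pairs, of the squared difference between the expectations under $p$ and $q$ of the product of the $k$ signs.

Let $\ell=\lfloor(r-1)/2\rfloor$ and use the coherent estimator for $t=2\ell$. By (2), $\mathsf E\Gamma_k\to0$ uniformly in $n$ for every $k\le\ell$. The remaining terms sum to at most $4(c/2)^{\ell+1}/(\ell+1)!$.

Conversely, the distributions of Proposition 7 with $\ell+1$ blocks are indistinguishable with $r$ levels. By (10) they satisfy $\Gamma_{\ell+1}\ge(375\cdot36(\ell+1))^{-2(\ell+1)}$. Every estimator has risk at least $\mathcal D^2(p_+,p_-)/4$ at one of them. ■

By comparison, (1) shows that uniform tie-breaking leaves an error of order at least $r^{-2}$ in the same metric.

## 8. Discussion

A bounded number of levels ties a constant fraction of all pairs. Even so, $2\lfloor t/2\rfloor+1$ levels allow the ordering of $t$ typical items to be learned without a model, at a rate free of $n$. What makes this possible is that different rankers use different types. The heterogeneity that Lebanon and Mao set out to accommodate is the source of the information.

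Three limitations remain.

- For $r=2\ell+1$ and $\ell\ge2$ we have not determined the exponent under the best design. We know only that it lies between $2/3$ and $3/4$.
- Our designs sometimes ask for narrow levels in the middle of a ranking. We do not treat types that depend on the ranker's own preferences.
- We do not claim an efficient algorithm for the projections that enforce coherence.

Two of the rates need no projection. These are the rate in Proposition 1 and the rate for $r\ge3\ell+1$, which $\sum_S\hat T_S$ attains by (4)–(6). In both cases one probability is computed with $\lesssim m$ arithmetic operations and level look-ups, whatever the value of $n$.

## Appendix A. Lower Bounds for Adaptive Designs

**Proposition 10** *Let $r=2\ell+h+1$ with $0\le h<\ell$. Put $\nu=\ell$ if $h=0$ and $\ell\ge2$, and $\nu=\ell-1$ otherwise. For $n\ge m\ge C$,*

$$\mathcal R^*\gtrsim m^{-(2\ell+\nu)/(3\ell+\nu-h)} .$$

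The exponent is $2/3$ for $\ell=1$, is $3/4$ for $h=0$ and $\ell\ge2$, and is $(3\ell-1)/(6\ell-r)$ otherwise. The proposition therefore completes the proof of Theorem 1.

**Proof** *Step 1: the family.* Let $N$ be large and let $s=\lfloor n/(54\ell N)\rfloor$. Form $\ell$ consecutive *regions* of $3N$ blocks each. Block $b$ of a region is *active* if $N<b\le2N$.

Every block has its own fixed $W$-group and fillers. Each region has $3N$ $U$-groups and $3N$ $V$-groups. For each ranker, these are assigned to the region's blocks by two uniform permutations. The *label* $z_{a,b}\in[3N]^2$ names the two groups in block $b$ of region $a$, and $\omega_{a,b}$ is that block's spin. Under $p_0$, all assignments and all arrangements within blocks are independent.

Let $d=(3N)^{2\ell}$, and index the coordinates of $\theta\in\{\pm1\}^d$ by $\ell$-tuples of labels. Put $\varepsilon^2=N^{-\nu}/(K\log N)$, where $K$ is a large constant. For active $b$ define

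$$F_b=\varepsilon\sum_{b_2,\dots,b_\ell\text{ active}}\theta(z_{1,b},z_{2,b_2},\dots,z_{\ell,b_\ell})\prod_{a\ge2}\omega_{a,b_a}.$$

Let $\psi$ denote clipping to $[-1,1]$, and define $p_\theta$ by the density

$$L=\prod_{b\text{ active}}\big(1+\omega_{1,b}\,\psi(F_b)\big).$$

This reweighting gives the active spins of region 1 the conditional means $\psi(F_b)$. The labels and the other spins keep their joint law, and so do the arrangements given the spins.

Write $\mathsf E^\theta$ for the average over uniform $\theta$. Let $q(\theta)$ be the probability under the reference construction that some $|F_b|$ exceeds 1. For fixed labels and spins, $F_b/\varepsilon$ is a sum of $N^{\ell-1}$ independent signs. Hoeffding's inequality gives $\mathsf E^\theta q(\theta)\le2N^{1-K/2}$. So at least three quarters of all $\theta$ satisfy

$$q(\theta)\le8N^{1-K/2}.\tag{11}$$

Always $|F_b|\le N^\ell$. For large $K$, condition (11) therefore allows us to remove $\psi$ from any product of at most $r$ factors below, with an error of $O(N^{-10\ell})$ in root mean square.

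*Step 2: separation.* Fix an $\ell$-tuple of labels $\mathbf z$. It names one $U$-group and one $V$-group in each region. Let $M_\theta(\mathbf z)$ be the expectation under $p_\theta$ of the product of the $\ell$ signs that record which of the two groups comes first.

Condition on the labels. If the two groups of a region lie in different blocks, their sign is fixed. If they share a block, Proposition 6 lets us replace their sign by its spin divided by 375.

A nonempty product of spins, with at most one from each region, has mean zero unless it includes an active spin from every region. For region 1 this holds because all other spins are independent and uniform. For a region $a\ge2$ it follows by reversing all active spins of that region, which reverses every $\psi(F_b)$.

If all $\ell$ pairs share active blocks, then after removing $\psi$ the product of their spins has mean $\varepsilon\theta(\mathbf z)$. This event has probability $(9N)^{-\ell}$. Hence, under (11),

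$$M_\theta(\mathbf z)=M_0(\mathbf z)+\varepsilon(3375N)^{-\ell}\theta(\mathbf z)+O(N^{-10\ell}),$$

where $M_0$ does not depend on $\theta$. Each $\mathbf z$ corresponds to $s^{2\ell}$ tuples of items, and $ds^{2\ell}\ge n^{2\ell}/C$. By (2), the separation condition of Proposition 8 holds with

$$\delta=\varepsilon^2N^{-2\ell}/C.\tag{12}$$

*Step 3: the likelihood ratio.* Fix any $2\ell+h$ cuts, and let $Y$ be the answer. Its likelihood ratio is $\mathsf E_0[L\mid Y]$. Call a block *exposed* if it has at least two cuts. Let $\mathcal G$ be the $\sigma$-field generated by:

- the labels of the blocks that have a cut;
- the unordered sets of $U$-groups and of $V$-groups in each maximal run of uncut blocks within a region;
- the spins of the exposed blocks.

The answer is determined by $\mathcal G$ and the readings. By Proposition 6(i), adding the readings to $\mathcal G$ does not change the conditional law of the labels and spins. In particular, the unexposed spins remain independent and uniform.

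We may therefore delete from $L$ all factors except those in the set $B$ of exposed active blocks of region 1. Removing $\psi$ and expanding gives

$$\mathsf E_0[L\mid Y]-1=\varepsilon\sum_{\mathbf b}\mathsf E_0[\theta(z_{\mathbf b})\,\omega_{\mathbf b}\mid Y]+\sum_{B'\subseteq B,\ |B'|\ge2}\mathsf E_0\Big[\prod_{b\in B'}\omega_{1,b}F_b\,\Big|\,Y\Big],\tag{13}$$

up to the error from Step 1. Here $\mathbf b=(b_1,\dots,b_\ell)$ selects one exposed active block in each region, $z_{\mathbf b}$ is the tuple of their labels, and $\omega_{\mathbf b}$ is the product of their spins. Linear terms that contain an unexposed spin vanish. Both sums have at most $C$ terms.

*Step 4: the linear terms.* Given such a $\mathbf b$, every region has at least two cuts. We can therefore choose $\ell-h$ regions that have exactly two, both in block $b_a$. Conditioning on more information can only increase the second moment of a conditional expectation. So condition on the readings in the chosen regions and on everything in the other regions.

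Suppose that in some chosen region neither $U$ nor $V$ is outer. Then we condition on all labels as well, and Proposition 6(ii) makes the term zero.

Otherwise, pick an outer kind, $U$ or $V$, in each chosen region. For that kind, reveal only the unordered set of groups that lie before the cuts. This is the set in the first $b_a$ blocks or in the first $b_a-1$ blocks. Reveal every other assignment of groups to blocks completely, and call all this label information $\mathcal H$. The revealed information determines $Y$.

Since $b_a$ is active, the outer group of block $b_a$ is conditionally uniform among more than $N$ groups. So, given $\mathcal H$, the tuple $z_{\mathbf b}$ is uniform on at least $N^{\ell-h}$ values. The labels are independent of the readings. It follows that

$$\mathsf E_0\big(\mathsf E_0[\theta(z_{\mathbf b})\omega_{\mathbf b}\mid Y]^2\big)\le\max_{\mathcal H}Q_{\mathbf b,\mathcal H},\qquad\text{where }Q_{\mathbf b,\mathcal H}=\mathsf E_0\big(\mathsf E_0[\theta(z_{\mathbf b})\mid\mathcal H]^2\big),$$

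and that

$$\mathsf E^\theta Q_{\mathbf b,\mathcal H}\le N^{h-\ell}.\tag{14}$$

For each $\mathbf b$ there are at most $5^\ell$ possibilities for $\mathcal H$.

*Step 5: the higher terms.* By Step 3, the term of $B'$ in (13) has second moment at most

$$Q_{B',\mathcal G}=\mathsf E_0\Big(\mathsf E_0\Big[\prod_{b\in B'}F_b\,\Big|\,\mathcal G\Big]^2\Big)=\mathsf E_0\prod_{b\in B'}F_bF_b' .$$

Here primes refer to a second copy of the labels and spins, conditionally independent given $\mathcal G$.

The labels $z_{1,b}$ for $b\in B'$ are distinct and are the same in both copies. The factors $F_bF_b'$ thus involve disjoint sets of coordinates of $\theta$. Each satisfies $|\mathsf E^\theta F_bF_b'|\le\varepsilon^2\prod_{a\ge2}\Lambda_a$, where $\Lambda_a$ counts the labels of region $a$ that occur in both copies.

Given $\mathcal G$, the labels in a run of uncut blocks form a uniform matching between two known sets. So $\Lambda_a$ is at most $r$ plus the numbers of fixed points of at most $r$ uniform permutations. All factorial moments of such a number are at most 1. Therefore

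$$\mathsf E^\theta Q_{B',\mathcal G}\le C\varepsilon^{2|B'|}\le C\varepsilon^4.\tag{15}$$

If $\ell=1$, there are only two cuts and these terms are absent. Otherwise $\nu\ge\ell-h$, so $\varepsilon^4\le N^{h-\ell-\nu}$.

*Step 6: all cuts at once.* Apart from the choice of $\mathcal H$, the quantities $Q$ depend on the cuts only through the blocks that contain them. As the cuts vary, at most $N^C$ different $Q$ occur, however large $n$ is.

Each $Q$ is a nonnegative polynomial of degree at most $r$ in the signs $\theta$. For such polynomials, hypercontractivity gives

$$(\mathsf E^\theta Q^k)^{1/k}\le Ck^{r/2}\,\mathsf E^\theta Q\qquad(k\ge2)$$

(O'Donnell, 2014, Theorems 9.21 and 9.22). Take $k=\log N$, and apply Markov's inequality and a union bound. For at least three quarters of all $\theta$, every $Q$ is then at most $C(\log N)^{r/2}$ times its bound in (14) or (15).

At least half of all $\theta$ satisfy both this property and (11). For these $\theta$ and for every choice of cuts, (13) gives

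$$\mathrm{KL}\le\mathsf E_0\big(\mathsf E_0[L\mid Y]-1\big)^2\le C(\log N)^{r/2}N^{h-\ell-\nu}.$$

Choose $N=\lceil(m\log^rm)^{1/(3\ell+\nu-h)}\rceil$. For large $m$, the right side is then at most $d/(32m)$. Since $3\ell+\nu-h\ge3$ and $n\ge m$, we also have $s\ge1$. Proposition 8 now applies to every design, and (12) gives $\mathcal R^*\gtrsim N^{-2\ell-\nu}$. ■
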